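\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\VC}{\mathsf{VCdim}}
\newcommand{\atan}{\operatorname{\mathsf{atan}}}
\newcommand{\tnh}{\operatorname{\mathsf{tanh}}}
\newcommand{\logsig}{\operatorname{\mathsf{logsig}}}
\newcommand{\inv}{\operatorname{\mathsf{inv}}}
\newcommand{\rot}{\operatorname{\mathsf{rot}}}
\newcommand{\sgn}{\operatorname{\mathsf{sgn}}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ii}{\mathrm{i}}

\title{VC dimension of Graph Neural Networks\\ beyond Pfaffian activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

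\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) with Pfaffian activation functions have a Vapnik--Chervonenkis (VC) dimension that is polynomial in the number of nodes, the depth, the hidden size, the attribute dimension and the number of Weisfeiler--Lehman colors. For the wider class of activations definable in an o--minimal structure, the VC dimension is known to be finite, but no rate is available. We show that no rate exists. The hyperbolic tangent, the sigmoid and the arctangent have arbitrarily small perturbations, still analytic, increasing and definable, for which the VC dimension exceeds any prescribed function of each of these five quantities, at all of its large values. The activation can be computable while the VC dimension outgrows every computable function. On unattributed graphs with $N$ nodes, such a perturbation raises the VC dimension of a GNN of fixed size from $O(N^2)$ to $2^{N^2/2-O(N\log N)}$, and the leading term of the exponent is the largest possible for any classifier.
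\end{abstract}

\section{Introduction}\label{sec:introduction}

How many examples a neural network needs in order to generalize is a basic question of learning theory. For binary classification with no assumption on the data distribution, the answer is governed by the \textit{Vapnik--Chervonenkis (VC) dimension} \cite{blumer}. A bound on the VC dimension is most useful when it says how this quantity grows with the size of the model and of its inputs.

For message passing Graph Neural Networks (GNNs), D'Inverno, Bianchini and Scarselli \cite{dinverno} proved such bounds for \textit{Pfaffian} activation functions, a class that contains $\tnh$, $\logsig$ and $\atan$. With the other hyperparameters fixed, the VC dimension is $O(N^2)$ in the number of nodes, $O(L^4)$ in the number of layers, $O(d^6)$ in the hidden size and $O(q^2)$ in the attribute dimension. They also give a quadratic bound in the number of colors of the Weisfeiler--Lehman (1--WL) test.

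It is natural to ask how far the Pfaffian hypothesis can be relaxed. Analyticity is not enough, because an analytic sigmoid can hide infinitely many oscillations and have infinite VC dimension \cite{sontag}. The standard way to exclude this behavior is to require that the activation be \textit{definable} in an o--minimal structure. Every fixed architecture then has finite VC dimension on graphs of bounded size \cite{macintyre,kratsios}. One might therefore hope that the bounds of \cite{dinverno} extend to definable activations, perhaps with worse exponents and with constants depending on the activation.

This work shows that they do not extend in any form. Our contributions are the following.
\begin{itemize}
\item Given any function $F$, we construct one analytic and definable sigmoid, as close as desired to $\tnh$, $\logsig$ or $\atan$, whose VC dimension is at least $F(N)$, $F(L)$, $F(d)$ and $F(q)$ when one hyperparameter grows and the others are constants. In the last case the number of neurons is fixed. For $N$ and $d$, a second construction needs only one layer.
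\item We prove the same for the number of 1--WL colors, on unattributed graphs. We also determine the logarithm of the VC dimension on unattributed graphs with $N$ nodes, up to a factor $1+o(1)$. It is $N^2/2$, as for the class of all graph classifiers.
\item We give a computable activation of this kind for which the VC dimension, though always finite, has no computable upper bound.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:notation} fixes the notation. The results are stated and discussed in Section~\ref{sec:main}. Section~\ref{sec:discussion} describes their limits and some open problems.

\section{Related Work}\label{sec:related}

We recall the closest results, together with the ideas that our proofs borrow.

\paragraph{VC dimension of GNNs ---} The original GNN model was analyzed in \cite{scarselli}. For modern GNNs with piecewise polynomial activations, \cite{morris2023} gives an upper bound that is logarithmic in the number of colors, and a matching lower bound. The Pfaffian case is treated in \cite{dinverno}, where lower bounds are left open. Infinite VC dimension is established in \cite{morris2023,daniels} for small GNNs with piecewise linear or sine activations, on graphs with unboundedly many nodes and colors. Here the number of nodes or colors is bounded, so the VC dimension is finite and the question is its growth. One of our proofs encodes 1--WL colors by single real numbers using generic coefficients, an idea from \cite{amir,bravo}.

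\paragraph{VC dimension and activation functions ---} Macintyre and Sontag \cite{macintyre} proved finiteness for networks built from the exponential and from restricted analytic functions. Kratsios et al.\ \cite{kratsios} recently showed that this qualitative statement covers modern feedforward architectures, including GNNs. Polynomial bounds for Pfaffian networks are due to Karpinski and Macintyre \cite{karpinski}. Koiran and Sontag \cite{koiran} gave quadratic lower bounds, and we follow them in obtaining linear and product gates as limits of sigmoidal ones. Sontag's example of infinite VC dimension \cite{sontag} adds a multiple of $\cos x/(1+x^2)$ to a rescaled arctangent. We use his device of adding an even function to an odd sigmoid. His activation, like the sine, is not definable in any o--minimal structure. We know of no earlier superpolynomial lower bound for a definable activation.

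\paragraph{Pfaffian and definable functions ---} The bounds in \cite{karpinski,dinverno} rest on Khovanskii's estimate for the number of solutions of Pfaffian systems \cite{khovanskii}. No such estimate holds for definable functions. Gwo\'zdziewicz, Kurdyka and Parusi\'nski \cite{gkp} constructed a definable analytic curve whose number of intersections with algebraic curves exceeds any prescribed function of the degree, along a subsequence of degrees. See \cite{basu} for hypersurfaces, and \cite{bnz} for a strengthening of o--minimality that excludes such examples. This phenomenon is the closest precedent of our results. It does not imply them directly: we need shattered sets rather than many zeros, we need them at every large size, and the network has access only to affine maps and to one function of one variable.

\section{Notation and basic concepts}\label{sec:notation}

\paragraph{Graphs ---} Graphs $G=(V,E)$ are finite, simple and undirected, and $\mathsf{ne}(v)$ is the set of neighbors of $v$. Each node has an attribute in $\R^q$. An \textit{unattributed} graph has $q=1$ and all attributes equal to $1$. For a function $h$ on the nodes we write $(\A h)_v=\sum_{u\in\mathsf{ne}(v)}h_u$.

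\paragraph{The 1--WL test ---} The color of a node at step $0$ is its attribute. Its color at step $t+1$ is the pair formed by its color at step $t$ and the multiset of the colors of its neighbors at step $t$. The partition into colors eventually stops changing, and the \textit{number of colors} of $G$ is the number of classes of this stable partition. It is at most the number of orbits of the automorphism group of $G$.

\paragraph{Graph Neural Networks ---} We use the model of \cite{morris2019}, which is the one in Theorems 3 and 4 of \cite{dinverno}. The feature $\bh_v^{(0)}$ is the attribute of $v$, and
\begin{equation}\label{eq:gnn}
\bh_v^{(t)}=\sigma\big(\bW^{(t)}_{\mathsf{comb}}\bh_v^{(t-1)}+\bW^{(t)}_{\mathsf{agg}}(\A\bh^{(t-1)})_v+\mathbf{b}^{(t)}\big)\in\R^d,\qquad t=1,\dots,L,
\end{equation}
where $\sigma$ acts on each coordinate. The graph gets label $1$ if its \textit{score} $\sum_{v\in V}\mathbf{w}\bh_v^{(L)}+b$ is positive, and label $0$ otherwise. All weights and biases range over $\R$.

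\paragraph{VC dimension ---} A finite set of graphs is \textit{shattered} if each of its binary labelings is produced by some choice of the parameters. The largest size of a shattered set is denoted by
\begin{itemize}
\item $\VC_\sigma(L,d,q,N)$, for graphs with at most $N$ nodes and attributes in $\R^q$;
\item $\VC^{\mathsf{un}}_\sigma(L,d,N)$, for unattributed graphs with at most $N$ nodes;
\item $\VC^{\mathsf{col}}_\sigma(L,d,C)$, for unattributed graphs of any size with at most $C$ colors each.
\end{itemize}
These numbers are nondecreasing in $d$, $q$, $N$ and $C$.

\paragraph{Pfaffian and definable functions ---} A function on $\R$ is \textit{Pfaffian} if it is a polynomial in $x$ and in analytic functions $f_1,\dots,f_\ell$, where each $f_j'$ is a polynomial in $x,f_1,\dots,f_j$. By \textit{definable} we mean definable in $\R_{\mathrm{an},\exp}$. That is, the graph of the function is described by a first--order formula involving polynomial inequalities, the exponential, and restrictions to compact boxes of functions analytic near those boxes.

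This structure is o--minimal \cite{vdd}, and every definable family of sets in an o--minimal structure has finite VC dimension \cite{laskowski}. Hence the three dimensions above are finite whenever $\sigma$ is definable. For the third, note that features are constant on the stable color classes, as in \cite{dinverno,morris2023}. The score is therefore a definable function of the parameters, of the $C$ class sizes, and of the $C^2$ numbers of neighbors that a node of one class has in another.

\paragraph{Admissible perturbations ---} Throughout, $\sigma_0$ is any one of $\tnh$, $\logsig$ and $\atan$. A function $\rho:\R\to\R$ is \textit{admissible} if it is real analytic on $\R$ and definable, it tends to $0$ at $\pm\infty$, each of its derivatives is bounded, and $\rho'/\sigma_0'$ is bounded. We consider the activations
\begin{equation}\label{eq:sigma}
\sigma=\sigma_0+\varepsilon\rho,\qquad \varepsilon\neq0 .
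\end{equation}
They are analytic and definable, and they have the same limits as $\sigma_0$. For small $|\varepsilon|$ they are strictly increasing. As $\varepsilon\to0$ they converge uniformly to $\sigma_0$, together with each derivative.

\section{Theoretical results}\label{sec:main}

In the statements below, $L_0$, $d_0$ and $x_0$ are absolute constants, and each conclusion holds for the activation \eqref{eq:sigma} with \textit{every} $\varepsilon\ne0$. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Lower bounds based on the network hyperparameters}

Our main result concerns all four hyperparameters at once.

\begin{theorem}\label{th:main}
For every function $F:\N\to\N$ there is an admissible $\rho$ such that, for all $N,L,d,q\ge x_0$,
\begin{align*}
\VC_\sigma(L_0,d_0,2,N)&\ge F(N), & \VC_\sigma(L,d_0,1,1)&\ge F(L),\\
\VC_\sigma(L_0,d,1,1)&\ge F(d), & \VC_\sigma(L_0,d_0,q,1)&\ge F(q).
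\end{align*}
\end{theorem}

The activation is chosen once and does not change with the hyperparameters. So the bounds of \cite{dinverno} cannot be recovered by letting constants or exponents depend on $\sigma$. The last three inequalities use graphs with one node, and therefore apply to multilayer perceptrons as well. Table~\ref{tab:comparison} compares the cases $\varepsilon=0$ and $\varepsilon\neq0$.

The perturbation has the form
\[
\rho(x)=\sigma_0'(x)\sum_{n\ge1}2^{-\nu_n}\cos(2\nu_n\atan x).
\]
The arctangent wraps the real line around a circle, on which the series is analytic. This makes $\rho$ definable, however fast the frequencies $\nu_n$ grow. A term of high frequency can shatter a large set, but it is hidden below much larger terms, and the problem is to cancel these at a cost that does not depend on the frequencies. We take $\nu_n$ to be the product of a long initial segment of the odd primes, with the $n$--th one left out. Subtracting two rotated copies of the series then cancels every term except the $n$--th and some terms whose frequency is bounded in terms of $n$ alone. The latter can be removed with extra nodes, layers, neurons or attributes.

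The rotations require several layers. For $N$ and $d$, the next theorem avoids them by canceling the unwanted terms with a differential operator.

\begin{theorem}\label{th:shallow}
For every function $F:\N\to\N$ there is an admissible $\rho$ such that, for all $N,d\ge784$,
\[
\VC_\sigma(1,2,3,N)\ge F(N),\qquad \VC_\sigma(1,d,1,1)\ge F(d).
\]
\end{theorem}

The second inequality concerns the classical network with one input and one hidden layer.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}\hline
\textbf{Growing quantity} & $\sigma_0$ \cite{dinverno} & $\sigma_0+\varepsilon\rho$ (\textbf{this work})\\ \hline\hline
Nodes $N$ & $O(N^2)$ & finite, $\ge F(N)$\\ \hline
Layers $L$ & $O(L^4)$ & finite, $\ge F(L)$\\ \hline
Hidden size $d$ & $O(d^6)$ & finite, $\ge F(d)$\\ \hline
Attribute dimension $q$ & $O(q^2)$ & finite, $\ge F(q)$\\ \hline\hline
\multicolumn{3}{|c|}{Unattributed graphs}\\ \hline
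Colors $C$ & $O(C^2)$, stated for $\logsig$ & finite, $\ge F(C)$\\ \hline
Nodes $N$ & $O(N^2)$ & $2^{N^2/2-O(N\log N)}$\\ \hline
\end{tabular}
\caption{VC dimension of the model \eqref{eq:gnn} when one quantity grows and the others are fixed. The function $F$ is arbitrary.}\label{tab:comparison}
\end{table}

\subsection{Lower bounds based on the 1--WL colors}

Theorems~\ref{th:main} and \ref{th:shallow} use real attributes. The same effect can be produced by the edges alone, on graphs with few colors.

\begin{theorem}\label{th:colors}
In Theorem~\ref{th:main}, $\rho$ can be chosen so that, in addition,
\[
\VC^{\mathsf{col}}_\sigma(L_0,d_0,C)\ge F(C)\qquad\text{for all }C\ge x_0 .
\]
\end{theorem}

The bound in \cite{dinverno} is expressed through the number of initial colors and the total number of colors over the steps of the test. Here the former is $1$, and each step contributes at most $C$ to the latter. Hence no function of these two quantities bounds the VC dimension for all definable activations.

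If we bound the number of nodes instead, there are only finitely many unattributed graphs, and their number limits the VC dimension of any classifier. A GNN of fixed size comes close to this limit.

\begin{theorem}\label{th:unattributed}
In Theorems~\ref{th:main} and \ref{th:colors}, $\rho$ can be chosen so that, in addition,
\[
\frac{N^2}{2}-O(N\log N)\;\le\;\log_2\VC^{\mathsf{un}}_\sigma(L_0,d_0,N)\;\le\;\frac{N^2}{2}.
\]
\end{theorem}

The shattered graphs are close to typical ones. They are obtained by attaching one common structure, with at most $\log_2N$ nodes, to each graph whose nodes are all told apart by two steps of the 1--WL test.

\subsection{Lower bounds for computable activation functions}

In the previous theorems, a rapidly growing $F$ is written into the activation. One could still hope to compute a bound on the VC dimension when the activation itself is \textit{computable}, meaning that an algorithm evaluates it to any requested precision. This also fails.

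\begin{theorem}\label{th:computable}
There is a computable admissible $\rho$ such that, for every computable $F:\N\to\N$, the five inequalities of Theorems~\ref{th:main} and \ref{th:colors} hold for all sufficiently large $N,L,d,q,C$.
\end{theorem}

For rational $\varepsilon$, the activation $\sigma$ is then computable. Thus the finiteness theorems of \cite{macintyre,kratsios} have no effective version, even for one fixed computable sigmoid.

\section{Discussion}\label{sec:discussion}

We have shown that the polynomial bounds for Pfaffian GNNs do not survive the passage to definable activations, for any of the quantities in which they are stated. A proof of these bounds, or of better ones, must use more than the analyticity, monotonicity and definability of the activation. The examples lie at the edge of the Pfaffian class. Each partial sum of the series defining $\rho$ is a polynomial in $\sigma_0'$ and $(1+x^2)^{-1}$, so $\sigma$ is a uniform limit of Pfaffian functions over one fixed chain.

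The results have two limits. First, they do not determine the true growth of the VC dimension for $\tnh$, $\logsig$ or $\atan$ themselves, and in particular they do not show that the exponents of \cite{dinverno} are optimal for these functions. Second, they rely on unbounded weights and exact arithmetic. The term that carries the labels has amplitude about $2^{-\nu_n}$, so the effect cannot be observed in floating point experiments.

It would be interesting to know whether some classical special function, definable in an o--minimal structure, gives superpolynomial growth. We also do not know whether the lower bound in $q$ holds for all large $q$ with a single layer.

\appendix
\section{Proof of the main results}\label{app:proofs}

We first collect two tools of a standard kind. We then define the activation and prove the theorems in order.

\subsection{Notation and preliminary results}

\subsubsection*{Shattering with one high frequency}

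\begin{lemma}\label{lem:osc}
Let $s_1,\dots,s_m$ be distinct reals and let $\psi\in\R$. For every sufficiently large integer $\nu$ and every $y\in\{-1,1\}^m$, the open set
\[
\big\{t\in(0,1):\ y_i\sin\big(2\nu\atan(t+s_i)+\psi\big)>\tfrac12\ \text{ for } i=1,\dots,m\big\}
\]
is nonempty.
\end{lemma}

\begin{proof}
Take $c\in\mathbb{Z}^m\setminus\{0\}$ and put $\Psi(t)=\sum_ic_i\atan(t+s_i)$. The rational function $\Psi'$ is not zero, since its summands have different poles. So $\Psi'$ has finitely many zeros, and the image under $\Psi$ of the Lebesgue measure on $(0,1)$ has a density. By the Riemann--Lebesgue lemma, $\int_0^1e^{2\ii\nu\Psi(t)}\,dt\to0$ as $\nu\to\infty$.

By Weyl's criterion, for $t$ uniform in $(0,1)$, the law of $(2\nu\atan(t+s_i))_{i\le m}$ converges weakly to the uniform law on $(\R/2\pi\mathbb{Z})^m$. Each of the $2^m$ conditions describes a nonempty open subset of this torus, which therefore has positive probability for all large $\nu$.
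\end{proof}

When the conclusion holds with $\psi=0$, we say that $\nu$ \textit{shatters} $\{s_1,\dots,s_m\}$. Since the sets are open, $t$ can always be chosen outside a given finite set.

\subsubsection*{Limits of GNN computations}

A \textit{feature map} takes a graph with a fixed number of real features at each node, and returns a fixed number of new features at each node. A \textit{block of width $d$} is a layer \eqref{eq:gnn} with $d$ neurons, followed by a linear map applied at each node. A feature map is \textit{$(L,d)$--attainable} if, on every finite set of inputs, it can be approximated arbitrarily well by compositions of $L$ blocks of width $d$.

\begin{lemma}\label{lem:attain}
Let $\sigma$ be continuous, and differentiable at $0$ with $\sigma'(0)\ne0$.
\begin{enumerate}
\item A pointwise limit of $(L,d)$--attainable maps is $(L,d)$--attainable.
\item The composition of an $(L,d)$--attainable and an $(L',d)$--attainable map is $(L+L',d)$--attainable.
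\item Suppose that a feature map has $r$ outputs, each of the form $z$ or $\sigma(z)$ for some $z$ affine in $\bh_v$ and $(\A\bh)_v$. Then it is $(1,r+1)$--attainable, whatever the number of its inputs.
\item Let $G_1,\dots,G_m$ be graphs. Suppose that for each $y\in\{-1,1\}^m$ some $(L,d)$--attainable map with one output $h$ satisfies $y_i\sum_{v\in G_i}h_v>0$ for all $i$. Then the GNN with $L$ layers and hidden size $d$ shatters these graphs.
\end{enumerate}
\end{lemma}

\begin{proof}
Point 1 is immediate. For point 2, first approximate the outer map on the finitely many exact outputs of the inner map. The approximating blocks are continuous, so it then suffices to approximate the inner map closely enough.

For point 3, use one neuron for each output, together with
\[
z=\lim_{\delta\to0}\frac{\sigma(\delta z)-\sigma(0)}{\delta\,\sigma'(0)} .
\]
The constant term comes from one more neuron, with zero weights and a bias $b$ such that $\sigma(b)\neq0$.

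For point 4, take an approximation that preserves the $m$ strict inequalities. The linear map of each block can be absorbed in the two matrices of the next layer, and the last one in $\mathbf{w}$.
\end{proof}

By point 3, features can be carried through a layer or discarded. In particular, a computation can be padded with extra layers.

\subsection{The activation function}\label{app:activation}

Let $k_1=3<k_2=5<\cdots$ be the odd primes, and let $\Pi_n=k_1\cdots k_n$. Choose a nonempty set $K$ of positive integers, and an integer $E_n>n$ for each $n\in K$. Define
\begin{equation}\label{eq:def}
\nu_n=\frac{\Pi_{E_n}}{k_n},\qquad
\Gamma(\phi)=\sum_{n\in K}2^{-\nu_n}\cos(2\nu_n\phi),\qquad
g=\Gamma\circ\atan,\qquad \rho=\omega g .
\end{equation}
We take $\omega=\sigma_0'$, except in the proof of Theorem~\ref{th:shallow}, where $\omega(x)=e^{-x^2}$. The $\nu_n$ are odd and satisfy $\nu_n>E_n$. They are distinct, because $k_n$ is the least odd prime that does not divide $\nu_n$.

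\begin{lemma}\label{lem:adm}
For all these choices, $\rho$ is even and admissible, and $\sigma'(0)>0$.
\end{lemma}

\begin{proof}
The $\nu_n$ are distinct positive integers, so the series for $\Gamma$ converges locally uniformly in the strip $|\mathrm{Im}\,\phi|<(\ln2)/2$. Hence $\Gamma$ is analytic, even and $\pi$--periodic. Its restriction to $[-\pi/2,\pi/2]$ is definable. So is $\atan$, by its restriction to $[-1,1]$ and the identity $\atan x+\atan(1/x)=\pm\pi/2$. Thus $\rho$ is analytic and definable.

The functions $g$ and $\omega$ are even and bounded, each of their derivatives is bounded, and $\omega\to0$ at $\pm\infty$. In every case $|\omega|+|\omega'|=O(\sigma_0')$, so $\rho'/\sigma_0'$ is bounded. Finally, $\rho'(0)=0$ gives $\sigma'(0)=\sigma_0'(0)>0$.
\end{proof}

\subsubsection*{Isolating one frequency}

Put $\inv(z)=1/z$ for $z\ne0$ and $\inv(0)=0$, and let
\[
\rot(\xi,\beta)=(\xi+\beta)\inv(1-\xi\beta).
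\]
By the addition formula for the tangent,
\begin{equation}\label{eq:rot}
\atan\rot(\xi,\tan\theta)\equiv\atan\xi+\theta\pmod\pi\qquad\text{whenever }\xi\tan\theta\ne1 .
\end{equation}
For $n\in K$, let $\tau_n=\tan(\pi/(2k_n))$ and define
\[
f_n(\xi)=g\big(\rot(\xi,-\tau_n)\big)-g\big(\rot(\xi,\tau_n)\big).
\]
The next lemma is the core of the construction. Its second part uses the classical averaging over roots of unity.

\begin{lemma}\label{lem:isolate}
Let $n\in K$, $k=k_{n+1}$, and $\beta_j=\tan(\pi j/k)$ for $0\le j<k$. There are a constant $c_n\neq0$ and a polynomial $P_n$ of degree at most $2\Pi_n$ such that, for all but finitely many $\xi\in\R$,
\begin{align}
f_n(\xi)-\frac{P_n(\xi)}{(1+\xi^2)^{\Pi_n}}&=c_n\sin(2\nu_n\atan\xi),\label{eq:iso1}\\
\sum_{j=0}^{k-1}f_n\big(\rot(\xi,\beta_j)\big)&=k\,c_n\sin(2\nu_n\atan\xi).\label{eq:iso2}
\end{align}
\end{lemma}

\begin{proof}
Write $\phi=\atan\xi$. By \eqref{eq:rot} and the periodicity of $\Gamma$, apart from two values of $\xi$,
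\[
f_n(\xi)=\Gamma\Big(\phi-\frac{\pi}{2k_n}\Big)-\Gamma\Big(\phi+\frac{\pi}{2k_n}\Big)
=\sum_{l\in K}2^{1-\nu_l}\sin\Big(\frac{\pi\nu_l}{k_n}\Big)\sin(2\nu_l\phi).
\]
The coefficient of index $l$ vanishes exactly when $k_n$ divides $\nu_l$, that is, when $l\ne n$ and $E_l\ge n$. What remains is the term $l=n$, with a coefficient $c_n\ne0$, and the finitely many terms with $E_l<n$.

For the latter, $\nu_l\le\Pi_n$. Since $\sin(2\nu\phi)=\mathrm{Im}\,(1+\ii\xi)^{2\nu}/(1+\xi^2)^{\nu}$, their sum has the form $P_n(\xi)/(1+\xi^2)^{\Pi_n}$ with $\deg P_n\le2\Pi_n$. This proves \eqref{eq:iso1}.

The $\beta_j$ are finite because $k$ is odd. Replacing $\xi$ by $\rot(\xi,\beta_j)$ replaces $\phi$ by $\phi+\pi j/k$ modulo $\pi$, and excludes finitely many more values of $\xi$. Now $\sum_{j<k}\sin(2\nu(\phi+\pi j/k))$ equals $k\sin(2\nu\phi)$ if $k$ divides $\nu$, and $0$ otherwise. The prime $k=k_{n+1}$ divides $\nu_n$, because $E_n>n$, and it divides no $\nu_l$ with $E_l<n$. This proves \eqref{eq:iso2}.
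\end{proof}

\subsubsection*{Computing with the activation}

Call $f:\R^a\to\R$ \textit{available} if there is an absolute constant $c$ such that, for every $r$, the map that keeps $r$ features and appends $f$ of any $a$ of them is $(c,r+c)$--attainable. By Lemma~\ref{lem:attain}, $\sigma$ and all affine functions are available. So is any fixed expression in available functions, and so is any pointwise limit of such an expression as its real coefficients vary.

\begin{lemma}\label{lem:avail}
Let $\omega=\sigma_0'$ and $\varepsilon\neq0$. The product, the sign function $\sgn$ (with $\sgn0=0$), and the functions $g$, $\inv$, $\rot$ and $f_n$ are available. The constant $c$ does not depend on $\varepsilon$, $K$, $n$ or the numbers $E_l$.
\end{lemma}

\begin{proof}
Since $\sigma_0-\sigma_0(0)$ is odd and $\rho$ is even, $\sigma_0(z)=\sigma_0(0)+\frac12(\sigma(z)-\sigma(-z))$ is available. As $\sigma_0''(1)\ne0$,
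\[
z^2=\lim_{\delta\to0}\frac{\sigma_0(1+\delta z)+\sigma_0(1-\delta z)-2\sigma_0(1)}{\delta^2\sigma_0''(1)},\qquad
\sgn z=\lim_{\Lambda\to\infty}\frac{\sigma_0(\Lambda z)-\sigma_0(0)}{\sigma_0(+\infty)-\sigma_0(0)} .
\]
Squares give products.

The function $1/\sigma_0'(z)$ equals $1+z^2$ for $\atan$, $2+e^z+e^{-z}$ for $\logsig$, and $(2+e^{2z}+e^{-2z})/4$ for $\tnh$. In the last two cases the exponential is available, because $\logsig z=\frac12(1+\tnh(z/2))$ and $e^z=\lim_{\Lambda\to\infty}e^\Lambda\logsig(z-\Lambda)$. Hence $g=(\sigma-\sigma_0)/(\varepsilon\sigma_0')$ is available.

The $\nu_n$ are odd, so $\Gamma(\pi/2-\phi)=-\Gamma(\phi)$. Therefore, as $|z|\to\infty$,
\[
g(z)=-\Gamma\big(\atan(1/z)\big)=-\Gamma(0)+\kappa z^{-2}+O(z^{-4}),\qquad \kappa=2\sum_{n\in K}2^{-\nu_n}\nu_n^2>0 .
\]
It follows that $\inv(z)=\lim_{\Lambda\to\infty}\kappa^{-1}\Lambda^2z\,(g(\Lambda z)+\Gamma(0))$ for every $z$, including $0$. Finally, $\rot$ and $f_n$ are fixed expressions in these functions. Throughout, $\varepsilon$, $K$, $n$ and the $E_l$ affect only real coefficients.
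\end{proof}

Consequently, a formula of fixed length, built from affine maps, the operator $\A$ and the functions of Lemma~\ref{lem:avail}, is attainable with a depth and a width that depend only on its shape. Finitely many shapes are used below. We fix $L_0$ and $d_0$ so that all of them are $(L_0,d_0)$--attainable, and we put
\[
R_n=\max\{k_{n+1}L_0,\ k_{n+1}d_0,\ 2\Pi_n+1,\ 2k_{n+1}^2\},\qquad x_0=R_1 .
\]
The sequence $R_n$ is increasing and computable. It does not depend on $K$ or on the $E_l$.

\subsection{Proof of Theorem \ref{th:main}}

\begin{lemma}\label{lem:four}
Let $\omega=\sigma_0'$ and $n\in K$, and suppose that $\nu_n$ shatters $\{1,\dots,m\}$. Then the four VC dimensions in Theorem~\ref{th:main} are at least $m$ for all $N,L,d,q\ge R_n$.
\end{lemma}

\begin{proof}
Let $k$ and $\beta_j$ be as in Lemma~\ref{lem:isolate}. In each case we give graphs $G_1,\dots,G_m$, and for each $t$ an attainable map whose output, summed over the nodes of $G_s$, is the left side of \eqref{eq:iso1} or \eqref{eq:iso2} at $\xi=s+t$. Choosing $t$ outside a finite set, these sums take every sign pattern strictly. Point 4 of Lemma~\ref{lem:attain} then applies.

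\textit{Nodes.} Let $G_s$ have $k$ isolated nodes, with attributes $(s,\beta_j)$ for $0\le j<k$. A node with attribute $(s,\beta)$ computes $f_n(\rot(s+t,\beta))$.

\textit{Layers.} Let $G_s$ be one node with attribute $s$. Starting from $z=0$, apply the maps
\[
(s,z)\mapsto\big(s,\ z+f_n(\rot(s+t,\beta_j))\big),\qquad j=0,\dots,k-1,
\]
and output $z$. This uses width $d_0$ and $kL_0$ layers, which can be padded to any $L\ge kL_0$.

\textit{Hidden size.} Use the same graphs and compute the $k$ summands side by side. This takes $L_0$ layers of width $kd_0$.

\textit{Attribute dimension.} Let $G_s$ be one node with attribute $(1,s,s^2,\dots,s^{2\Pi_n})$. For fixed $t$, the three numbers
\[
z_1=s+t,\qquad z_2=P_n(s+t),\qquad z_3=\big(1+(s+t)^2\big)^{\Pi_n}
\]
are linear functions of the attribute. By point 3 of Lemma~\ref{lem:attain}, they are $(1,4)$--attainable. The node then computes $f_n(z_1)-z_2\inv(z_3)$.
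\end{proof}

To prove the theorem, let $K$ contain all positive integers and put $m_n=\max_{x<R_{n+1}}F(x)$. By Lemma~\ref{lem:osc}, $\nu_n$ shatters $\{1,\dots,m_n\}$ for every sufficiently large $E_n$. Choose such an $E_n$ for each $n$. Then $\rho$ is admissible by Lemma~\ref{lem:adm}. Given $x\ge x_0$, take $n$ with $R_n\le x<R_{n+1}$. By Lemma~\ref{lem:four}, each of the four dimensions at the value $x$ is at least $m_n\ge F(x)$. \qed

\subsection{Proof of Theorem \ref{th:shallow}}

Let $\omega(x)=e^{-x^2}$, let $K$ contain all positive integers, and put $m_n=\max_{x<784(n+1)^2}F(x)$. We choose $E_1,E_2,\dots$ in this order, always requiring $\nu_{n+1}\ge2\nu_n$. Let
\[
\rho_n(x)=\omega(x)\sum_{l\ge n}2^{-\nu_l}\cos(2\nu_l\atan x).
\]
For each $r\ge1$, we have
\begin{equation}\label{eq:deriv}
\rho_n^{(r)}(x)=2^{-\nu_n}\nu_n^r\left[\omega(x)\Big(\frac{2}{1+x^2}\Big)^{r}\cos\Big(2\nu_n\atan x+\frac{r\pi}{2}\Big)+O\Big(\frac1{\nu_n}\Big)\right],
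\end{equation}
with a constant that depends only on $r$. For the term $l=n$, this is the product and chain rule. The later terms contribute at most a constant times $\sum_{\nu\ge2\nu_n}2^{-\nu}\nu^r\le2^{-\nu_n}\sum_{\nu\ge1}2^{-\nu/2}\nu^r$.

\textit{Canceling the earlier terms.} Suppose that $\nu_1,\dots,\nu_{n-1}$ are fixed, and put $J=14n-1$. We look for a nonzero real operator
\[
\mathcal{D}=\sum_{a,b=0}^{J}c_{ab}\,x^a\Big(\frac{d}{dx}\Big)^{a+b+1}
\]
that annihilates $\Phi_l(x)=\exp(-x^2+2\ii\nu_l\atan x)$ for all $l<n$. We use a dimension count of the kind that is standard for D--finite functions \cite{lipshitz}.

By induction, $\Phi_l^{(r)}=\Phi_lQ_{l,r}/(1+x^2)^r$ for a complex polynomial $Q_{l,r}$ of degree at most $3r$. Hence $(1+x^2)^{2J+1}\mathcal{D}\Phi_l/\Phi_l$ is a polynomial of degree at most $7J+3$, which depends linearly on the $c_{ab}$. Its vanishing for all $l<n$ amounts to at most $2(n-1)(7J+4)<(J+1)^2$ real linear conditions. So a nonzero $\mathcal{D}$ exists. Taking real parts gives $\mathcal{D}\rho=\mathcal{D}\rho_n$.

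\textit{Choosing $\nu_n$.} Let $r\ge1$ be the order of $\mathcal{D}$, and let $p(x)\ne0$ be the polynomial that multiplies the derivative of order $r$. Changing the sign of $\mathcal{D}$ if needed, choose distinct $s_1,\dots,s_{m_n}$ such that $p>0$ on the compact set $X=\bigcup_i[s_i,s_i+1]$. By \eqref{eq:deriv}, on $X$,
\[
2^{\nu_n}\nu_n^{-r}\,\mathcal{D}\rho(x)=p(x)\,\omega(x)\Big(\frac{2}{1+x^2}\Big)^{r}\cos\Big(2\nu_n\atan x+\frac{r\pi}{2}\Big)+O\Big(\frac{1}{\nu_n}\Big),
\]
where the constant depends only on $\mathcal{D}$ and $X$. The factor in front of the cosine has a positive minimum on $X$. Apply Lemma~\ref{lem:osc} with $\psi=(r+1)\pi/2$, and fix $E_n$ large enough. Whatever the later choices, for each $y\in\{-1,1\}^{m_n}$ there is then a $t_y$ with
\begin{equation}\label{eq:signs}
y_i\,\mathcal{D}\rho(t_y+s_i)>0\qquad\text{for all }i .
\end{equation}

\textit{Realizing $\mathcal{D}$ in one layer.} The number $x^a\rho^{(a+b+1)}(x)$ is the derivative $\partial_\alpha^a\partial_\beta^b$ of $\rho'(\alpha x+\beta)$ at $(\alpha,\beta)=(1,0)$. It is thus a limit of finite differences on the grid $\{1,1+\eta,\dots,1+J\eta\}\times\{0,\eta,\dots,J\eta\}$ as $\eta\to0$. There are finitely many inequalities in \eqref{eq:signs}. So, for a small $\eta$, all of them still hold when $\mathcal{D}\rho(x)$ is replaced by a sum
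\[
S(x)=\sum_{v=1}^{196n^2}\gamma_v\,\rho'(\alpha_vx+\beta_v),
\]
whose coefficients do not depend on $y$ or $i$. Put $z_v=\alpha_vx+\beta_v$. Since $\sigma_0'$ is even and $\rho'$ is odd,
\begin{equation}\label{eq:onelayer}
S(x)=\lim_{\delta\to0}\frac{1}{2\varepsilon\delta}\sum_v\big[\sigma(z_v+\delta\gamma_v)-\sigma(z_v)+\sigma(-z_v-\delta\gamma_v)-\sigma(-z_v)\big].
\end{equation}
Fix $\delta\neq0$ so small that the inequalities hold for the expression under the limit.

At $x=t_y+s$, this expression is the score of a one--layer network with $784n^2$ neurons, on a single node with attribute $s$. Hence $\VC_\sigma(1,784n^2,1,1)\ge m_n$.

Next, let $G_i$ have $392n^2$ isolated nodes, with attributes $\pm(\alpha_v,\ \alpha_vs_i+\beta_v,\ \gamma_v)$. Take two neurons with weights $(t_y,1,\delta)$ and $(t_y,1,0)$, zero biases, and $\mathbf{w}=(1,-1)/(2\varepsilon\delta)$. The score of $G_i$ is again the expression in \eqref{eq:onelayer}, at $x=t_y+s_i$. Hence $\VC_\sigma(1,2,3,392n^2)\ge m_n$.

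Given $x\ge784$, take $n$ with $784n^2\le x<784(n+1)^2$. Both dimensions at the value $x$ are at least $m_n\ge F(x)$. \qed

\subsection{Proof of Theorem \ref{th:colors}}

We return to $\omega=\sigma_0'$. The numbers $\beta_j$ of Lemma~\ref{lem:isolate} are no longer available as attributes, so we encode them in a forest.

Fix $n$, and let $k=k_{n+1}$ and $\beta=\tan(\pi/k)>0$. The number $\beta$ is a root of $\mathrm{Im}\,(1+\ii X)^k/X$, so it is algebraic of some degree $D\le k-1$. Each $\beta_j=\mathrm{Im}\,(1+\ii\beta)^j/\mathrm{Re}\,(1+\ii\beta)^j$ lies in $\mathbb{Q}(\beta)$.

The numbers $1/(\beta+l)$, for $l=1,\dots,D$, form a basis of $\mathbb{Q}(\beta)$ over $\mathbb{Q}$. Indeed, a relation $\sum_lr_l/(\beta+l)=0$ makes $\beta$ a root of $\sum_lr_l\prod_{l'\ne l}(X+l')$. This polynomial has degree less than $D$, so it is zero, and setting $X=-l$ gives $r_l=0$.

Expand the $\beta_j$ in this basis, clear denominators, and add the same large integer to all coefficients. We obtain positive integers $Q$ and $a_{jl}$, and a real number $c$, such that
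\begin{equation}\label{eq:encode}
Q\beta_j+c=\sum_{l=1}^{D}\frac{a_{jl}}{\beta+l},\qquad j=0,\dots,k-1 .
\end{equation}
For an unattributed graph $G$, let $H_n(G)$ be the unattributed graph obtained as follows.
\begin{itemize}
\item Add nodes $v_0,\dots,v_{k-1}$.
\item For each $j$ and $l$, give $v_j$ exactly $a_{jl}$ new children, each having $l$ leaves of its own.
\item Add two \textit{hubs}, each adjacent to all the $v_j$ and to all nodes of $G$.
\end{itemize}
The number $Z_n$ of added nodes depends only on $n$, and $Z_n\ge k_{n+1}$.

\begin{lemma}\label{lem:graph}
Let $n\in K$.
\begin{enumerate}
\item A formula of fixed length computes, on every $H_n(G)$, the indicator $\chi_4$ of the nodes of $G$.
\item Let $u$ be a feature on $H_n(G)$, and let $s=\sum_{v\in G}u_v$. For each $t$, a formula of fixed length computes from $u$ a feature whose sum over $H_n(G)$ is the left side of \eqref{eq:iso2} at $\xi=s+t$.
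\end{enumerate}
The coefficients of these formulas do not depend on $G$.
\end{lemma}

\begin{proof}
The added leaves have degree $1$, and all other nodes have degree at least $2$. The distance to the nearest leaf is $1$ for the children, $2$ for the $v_j$, $3$ for the hubs and $4$ for the nodes of $G$. The indicator $\chi_r$ of distance $r$ is computed, for $r\le4$, by
\[
\chi_0=\chi_{\le0}=1-\sgn(\A1-1),\qquad
\chi_{\le r}=\sgn(\chi_{\le r-1}+\A\chi_{\le r-1}),\qquad
\chi_r=\chi_{\le r}-\chi_{\le r-1}.
\]
This proves point 1.

At a child with $l$ leaves, $\A\chi_0$ equals $l$. So, by \eqref{eq:encode}, the features
\[
b=\frac{\A\big(\chi_1\inv(\beta+\A\chi_0)\big)-c}{Q},\qquad
\xi=t+\frac12\A\big(\chi_3\,\A(\chi_4u)\big)
\]
take the values $\beta_j$ and $t+s$ at $v_j$. The required feature is $\chi_2\,f_n(\rot(\xi,b))$.
\end{proof}

\begin{lemma}\label{lem:col}
If $n\in K$ and $\nu_n$ shatters $\{1,\dots,m\}$, then $\VC^{\mathsf{col}}_\sigma(L_0,d_0,C)\ge m$ for all $C\ge R_n$.
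\end{lemma}

\begin{proof}
Let $G_s$ consist of $s$ isolated nodes, and apply Lemma~\ref{lem:graph} with $u=1$. As in Lemma~\ref{lem:four}, the graphs $H_n(G_1),\dots,H_n(G_m)$ are shattered.

In each of them, the children of a given type $(j,l)$ lie in one orbit of the automorphism group, and so do their leaves. The same holds for the two hubs and for the nodes of $G_s$. So the number of colors is at most $2kD+k+2\le2k^2\le R_n$.
\end{proof}

With the choices made in the proof of Theorem~\ref{th:main}, Lemma~\ref{lem:col} gives Theorem~\ref{th:colors}. \qed

\subsection{Proof of Theorem \ref{th:unattributed}}

The upper bound holds because, up to isomorphism, there are at most $\sum_{M=1}^N2^{\binom M2}\le2^{N^2/2}$ graphs with at most $N$ nodes. For the lower bound we use the following result.

\begin{theorem}[\cite{bes}]\label{th:bes}
In all but a fraction $o(1)$ of the graphs on the node set $\{1,\dots,M\}$, all nodes have different colors after two steps of the 1--WL test.
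\end{theorem}

For such a graph, the multiset of colors at step $3$ lists every node together with its neighbors, so it determines the graph up to isomorphism. Hence the graphs with $M$ nodes produce at least $(1-o(1))2^{\binom M2}/M!$ different multisets of colors at step $3$.

\textit{Encoding the colors.} Let $\mathcal{F}_n$ be the finite family of all graphs with at most $2^{Z_{n+1}}$ nodes. On these graphs, define $h^{(0)}=1$ and
\begin{equation}\label{eq:hash}
h^{(r+1)}=\mu_rh^{(r)}+\A\inv(h^{(r)}+\lambda_r)\quad(r=0,1,2),\qquad
s(G)=\sum_{v\in G}\inv(h^{(3)}_v+\lambda_3).
\end{equation}
Different finite multisets $Y$ of reals give different rational functions $\lambda\mapsto\sum_{h\in Y}1/(h+\lambda)$. So we can choose each $\lambda_r$ such that all denominators are positive, and these sums differ for the finitely many multisets that occur. We can then choose $\mu_r$ such that $(h,z)\mapsto\mu_rh+z$ is injective on the finitely many pairs that occur.

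By induction, $h_v^{(r)}$ determines the color of $v$ at step $r$, across all of $\mathcal{F}_n$. Therefore $s(G)$ determines the multiset of colors at step $3$.

The finite set $s(\mathcal{F}_n)$ does not depend on the activation. By Lemma~\ref{lem:osc}, in the proof of Theorem~\ref{th:main} we may take $E_n$ so large that $\nu_n$ also shatters $s(\mathcal{F}_n)$.

\textit{Shattering.} On $H_n(G)$, replace $\A(\cdot)$ by $\A(\chi_4\,\cdot)$ in \eqref{eq:hash}. This computes the same values $h^{(r)}$ at the nodes of $G$. Apply Lemma~\ref{lem:graph} with $u=\inv(h^{(3)}+\lambda_3)$. As before, any set of graphs $H_n(G)$, with $G\in\mathcal{F}_n$ and distinct values $s(G)$, is shattered by the GNN with $L_0$ layers and hidden size $d_0$.

Given a large $N$, let $n$ be the largest index with $Z_n\le\log_2N$, and put $M=N-Z_n$. Then $N<2^{Z_{n+1}}$, so $\mathcal{F}_n$ contains all graphs $G$ with $M$ nodes. For these, $H_n(G)$ has $N$ nodes. Since $M\ge N-\log_2N$,
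\[
\log_2\VC^{\mathsf{un}}_\sigma(L_0,d_0,N)\ge\binom M2-\log_2M!-o(1)\ge\frac{N^2}{2}-O(N\log N).
\]
\qed

\subsection{Proof of Theorem \ref{th:computable}}

Lemmas~\ref{lem:four} and \ref{lem:col} place a condition on $\nu_n$ only, and none on the other frequencies. The terms of the series can therefore be added in any order.

Write each positive integer as $n=2^e(2j+1)$ with $e,j\ge0$. Put $n$ in $K$ if the $e$--th Turing machine halts on input $j$. Suppose that it halts after $T$ steps, with output $m$. Search for an integer $E_n>\max\{n,T\}$ such that $\nu_n$ shatters $\{1,\dots,m\}$, by enumerating candidates $E_n$, rational witnesses $t$ for the $2^m$ sign patterns, and precisions at which to verify the strict inequalities. By Lemma~\ref{lem:osc}, the search ends. Define $\rho$ by \eqref{eq:def} with $\omega=\sigma_0'$. It is admissible by Lemma~\ref{lem:adm}.

\textit{The function $\rho$ is computable.} Given $B$, run the computations with $n\le B$ for $B$ steps, and find $E_n$ for those that halt. Every other $n\in K$ has $\nu_n>E_n>B$. The frequencies are distinct, so the omitted terms change $\Gamma$ by at most $2^{-B}$, uniformly on $\R$.

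\textit{The growth exceeds every computable function.} Let $F$ be computable, and let machine $e$ compute the total function
\[
F^*(j)=\max\{F(x):\ x\le R_{j^2+1}\}.
\]
Put $n_j=2^e(2j+1)$. Then $n_j\in K$, and $\nu_{n_j}$ shatters $\{1,\dots,F^*(j)\}$. Given a large $x$, take $j$ with $R_{n_j}\le x<R_{n_{j+1}}$. Then $j$ is large, so $n_{j+1}\le j^2+1$ and $F^*(j)\ge F(x)$. By Lemmas~\ref{lem:four} and \ref{lem:col}, each of the five VC dimensions at the value $x$ is at least $F(x)$. \qed

\end{document}
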